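\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\tr}{\mathrm{tr}}

\title{Optimal Smoothing in All Directions\\ by Blending Barrier Model Predictive Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for imitation learning improve with the smoothness of the expert. For linear Model Predictive Control (MPC) with quadratic cost and polytopic constraints, Pfrommer et al.\ showed that a log-barrier relaxation trades error for smoothness optimally along one direction. In terms of the full approximation error $\epsilon$, however, their Hessian bound is $O(1/\epsilon^2)$, while the general lower bound is $\Omega(1/\epsilon)$.

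We close this gap. A single barrier MPC has Hessian $O(1/\epsilon)$ on compact subsets of any open set where the optimal cost is differentiable, but its Hessian is $\Omega(1/\epsilon^2)$ on a constrained double integrator. Our main result is that an explicit weighted average of $d_x+1$ barrier MPCs with generically tightened constraints, where $d_x$ is the state dimension, has error at most $\epsilon$ and Hessian $O(1/\epsilon)$ as $\epsilon\to0$. The bound is uniform over states whose constraint polytope contains a ball of fixed radius, and needs no nondegeneracy assumption. For generic tightenings, the number $d_x+1$ cannot be lowered in general. With polynomially many random tightenings, drawn once, the bound holds with high probability with explicit constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
A policy learned from demonstrations makes small errors, and in closed loop these errors can carry the state away from the training data. Taylor series imitation learning \cite{tasil} controls this drift when the expert is stable and has a Lipschitz Jacobian. The number of demonstrations it asks for grows linearly with that Lipschitz constant.

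Model Predictive Control (MPC) of a constrained linear system is a natural expert to imitate, but its feedback law is only piecewise affine \cite{bemporad}. Pfrommer et al.\ \cite{cdc,source} therefore proposed to imitate barrier MPC \cite{wills}, in which a log-barrier of weight $\eta$ takes the place of the constraints. Their main theorem \cite[Theorem 4.8]{source} bounds the Hessian of the solution with respect to the state by
\begin{equation}\label{eq:old}
O\left(\frac{1}{\sqrt{\eta+\mathsf d^2}-\mathsf d}\right),
\end{equation}
where $\mathsf d$ is the distance from the unconstrained minimizer to the constraint polytope. The denominator matches the approximation error along one direction. The full error is $\epsilon=O(\sqrt\eta)$, and this order is attained. Wherever $\mathsf d>0$, the bound \eqref{eq:old} thus has order $1/\epsilon^2$, the square of the lower bound $1/\epsilon$ that applies to every smoothing method.

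Randomized smoothing \cite{duchi} attains the order $1/\epsilon$, but it is defined by an expectation, and any finite sample average of it is again piecewise affine. Barrier smoothing has also been studied for differentiable solvers \cite{tracy,frey} and in bilevel optimization \cite{jiang,hong}. The analyses of \cite{frey,jiang} assume linearly independent active constraints, a condition that can fail when state and input limits bind together. To our knowledge, \eqref{eq:old} is the best published bound for barrier MPC without such a condition.

\paragraph{Our Contributions.}
We work in the setting of \cite{source}: linear dynamics, positive definite quadratic cost, polytopic constraints, and states at which the constraint polytope contains a ball.

We first determine when \eqref{eq:old} can be improved for barrier MPC itself (Theorem~\ref{thm:single}). On an open set of strictly feasible states, the Hessian is locally uniformly $O(\eta^{-1/2})$ if and only if the optimal MPC cost is differentiable there. Near a point where the cost is not differentiable, the Hessian reaches $\Omega(1/\eta)$. Example~\ref{ex:di} shows that barrier MPC then can have error $\epsilon$ and Hessian $\Omega(1/\epsilon^2)$, so an optimal tradeoff requires a change to the controller.

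Our main result (Theorem~\ref{thm:main}) supplies this change. We solve $J$ barrier MPCs with slightly different tightenings of the constraints, and average the solutions with weights inversely proportional to the curvature of their value functions. This \emph{blended barrier MPC} is strictly feasible, vanishes at the origin, and satisfies
\[
\|\bar u(x)-u^\star(x)\|\le\epsilon,\qquad \|\nabla^2\bar u(x)\|=O(1/\epsilon),
\]
where $u^\star$ is the explicit MPC solution. The number $J$ does not depend on $\epsilon$. Almost every choice of $J=d_x+1$ tightenings works for small $\epsilon$, and there is an MPC on which almost every choice of $d_x$ tightenings fails for all weights (Theorem~\ref{thm:count}). With polynomially many random tightenings, the constant is, with high probability, polynomial in the dimensions, the condition number of the cost, and the constants of \cite{source}.

Finally, suppose the explicit MPC is stabilizing and its trajectories stay strictly feasible. We show that the blend then inherits stability for small $\epsilon$. Under the black-box learning assumption of \cite{source}, the accuracy-dependent factor in the sufficient number of demonstrations falls from $1/\epsilon^2$ to $1/\epsilon$ (Corollary~\ref{cor:learn}).

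Several ingredients are classical. Perturbing the right-hand side to remove degeneracy goes back to Charnes \cite{charnes}, and our probabilistic version adapts the isolation argument of Mulmuley, Vazirani, and Vazirani \cite{mvv}. The use of $d+1$ shifts in dimension $d$ is familiar from shifted quadtrees \cite{chan}, and the average is of Shepard's type \cite{shepard}. Our estimates on the weights are in the spirit of self-concordance \cite{nn}, which Zhao \cite{zhao} established for barrier value functions of linear programs. The new step is to combine these so that the Hessian of the blend depends only on the \emph{harmonic mean} of the members' curvatures (Lemma~\ref{lem:blend}). One well-behaved member at each state is then enough.

\section{Problem Setup and Background}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_H^2=v^\top Hv$. The operations $v\circ v'$, $v^2$, and $1/v$ on vectors are entrywise. For a map $u$ of the state $x$, we write $\nabla u$ for its Jacobian and set $\|\nabla^2u\|=\max_{\|y\|=1}\|\nabla^2u[y,y]\|$. By symmetry, this is the spectral norm of the Hessian tensor. Dots denote derivatives along $t\mapsto x+ty$ for a fixed unit vector $y$.

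Consider the system $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^{d_x}$ and $u_t\in\R^{d_u}$. The MPC minimizes a positive definite quadratic cost over a horizon $T$. Predicted states and inputs are confined to compact polytopes with the origin in their interiors. Eliminating the predicted states gives a program in the input sequence $u\in\R^n$, $n=Td_u$:
\begin{equation}\label{eq:mpc}
\text{minimize}\quad \tfrac12u^\top Hu-x^\top Fu\qquad\text{subject to}\quad Gu\le w+Px .
\end{equation}
Here $H\succ0$, $w>0$, and the feasible set is bounded. We denote the minimizer by $u^\star(x)$; the policy applies its first $d_u$ entries. A zero row of $G$ restricts only $x$, so we delete such rows, and feasibility below refers to the remaining $m$ constraints. We scale these so that the rows $g_i^\top$ of $G$ have unit norm. Put $\alpha=\lambda_{\min}(H)$ and $w_{\min}=\min_iw_i$.

Let $\Omega_r$ be the set of states at which the polytope in \eqref{eq:mpc} contains a ball of radius $r$, that is, at which some $u$ has all residuals at least $r$. This is the inner-ball condition of \cite[Assumption 2.1]{source}. Each $\Omega_r$ is a closed convex polyhedron, and $\Omega=\bigcup_{r>0}\Omega_r$ is the open set of strictly feasible states.

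\subsection{Explicit Solution to MPC}
Let $K_0=H^{-1}F^\top$, $S=P-GK_0$, and $M=GH^{-1}G^\top$. In the variable $z=u-K_0x$, problem \eqref{eq:mpc} becomes
\begin{equation}\label{eq:z}
\text{minimize}\quad\tfrac12\|z\|_H^2\qquad\text{subject to}\quad Gz\le b,
\end{equation}
with $b=w+Sx$. We assume $S\ne0$, since otherwise the MPC is linear. For any feasible $b$, let $z^\star(b)$ be the minimizer and $\phi^\star(b)=b-Gz^\star(b)$ its residual. Let $V(x)$ be the optimal value at $b=w+Sx$, with $V=\infty$ at infeasible states. The function $V$ is convex and differs from the optimal MPC cost by a quadratic in $x$.

Let $\calB$ be the family of sets $\sigma\subseteq\{1,\dots,m\}$ that index linearly independent rows of $G$, including the empty set. For $\sigma\in\calB$, let $M_\sigma^{-1}$ be the inverse of the corresponding principal submatrix of $M$, padded with zeros. Define $Z_\sigma=H^{-1}G^\top M_\sigma^{-1}$, $K_\sigma=K_0+Z_\sigma S$, and
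\[
C=2\max_{\sigma\in\calB}\|Z_\sigma\|,\quad L=\max_{\sigma\in\calB}\|K_\sigma\|,\quad \Gamma=\|P\|+\|G\|L,\quad \Lambda=\max_{\sigma\in\calB}\|H^{1/2}Z_\sigma S\|^2 .
\]
The first three constants appear in \cite[Theorem 4.8]{source}, and $0<\Lambda\le4\lambda_{\max}(H)L^2$.

\begin{lemma}[cf.\ \cite{bemporad}]\label{lem:explicit}
For every feasible $b$ there is $\sigma\in\calB$ with
\begin{equation}\label{eq:basis}
-M_\sigma^{-1}b\ge0,\qquad b-GZ_\sigma b\ge0 .
\end{equation}
For any such $\sigma$, we have $z^\star(b)=Z_\sigma b$, with optimal multiplier $-M_\sigma^{-1}b$. For feasible $b$ and $b'$,
\[
\|z^\star(b)-z^\star(b')\|\le\tfrac12C\sqrt n\,\|b-b'\|_\infty .
\]
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem for cones, some optimal multiplier is supported on a set $\sigma\in\calB$ of active constraints. The optimality conditions with this support are \eqref{eq:basis}. The segment from $b$ to $b'$ therefore splits into finitely many intervals, on each of which $z^\star$ is given by one $Z_\sigma$. The last claim follows because $Z_\sigma$ has at most $n$ nonzero columns.
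\end{proof}

\section{Motivating Blending: The Smoothness of Barrier MPC}\label{sec:single}
We recall the benchmark for smoothing and then measure barrier MPC against it.

\subsection{The Benchmark for Optimal Smoothing}
\begin{lemma}[{cf.\ \cite{ks} and \cite[Lemma 3.10]{source}}]\label{lem:benchmark}
Let $U\subseteq\Omega$ be open. Suppose that along some line the derivative of $u^\star$ has a jump of norm $\iota>0$ at a point of $U$. For small $\epsilon$, every $C^2$ map $v$ with $\sup_U\|v-u^\star\|\le\epsilon$ has $\sup_U\|\nabla^2v\|\ge\iota^2/(16\epsilon)$.
\end{lemma}
\begin{proof}
At that point, the centered second difference of $u^\star$ with a small step $s$ has norm $\iota s$. Hence $\iota s-4\epsilon\le s^2\sup_U\|\nabla^2v\|$. Take $s=8\epsilon/\iota$.
\end{proof}
Accordingly, we call a tradeoff \emph{optimal} if error $\epsilon$ comes with Hessian $O(1/\epsilon)$, for fixed problem data.

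\subsection{First Approach: A Single Barrier}
\begin{problem}[{Barrier MPC, \cite[Problem 4.2]{source}}]\label{prob:barrier}
For $x\in\Omega$ and $\eta>0$, let $u^\eta(x)$ minimize
\[
\tfrac12u^\top Hu-x^\top Fu-\eta\sum_{i=1}^m\log(w+Px-Gu)_i+\eta\,d^\top u,\qquad d=-G^\top(1/w).
\]
\end{problem}
The recentering vector $d$ ensures that $u^\eta(0)=0$. We write
\[
z=u^\eta(x)-K_0x,\quad \phi=w+Sx-Gz,\quad \lambda=\eta/\phi,\quad D=\Diag(\eta/\phi^2),\quad \nu=2m+1+\eta\|d\|_{H^{-1}}^2 .
\]
The optimality condition is
\begin{equation}\label{eq:stat}
Hz+G^\top\lambda+\eta d=0,
\end{equation}
and the implicit function theorem shows that $u^\eta$ is $C^\infty$ on $\Omega$. The dual function of \eqref{eq:z} is
\[
q(x,\lambda')=-\tfrac12\lambda'^\top M\lambda'-\lambda'^\top(w+Sx),
\]
and $q(x,\lambda')\le V(x)$ for all $\lambda'\ge0$. We need the following standard consequences of the duality gap.

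\begin{lemma}\label{lem:gap}
For $x\in\Omega$,
\[
q(x,\lambda)\le V(x)\le\tfrac12\|z\|_H^2=q(x,\lambda)+\tfrac12(\nu-1)\eta .
\]
Moreover, $\|z-z^\star\|_H^2\le\nu\eta$, and $\phi_i\ge2\phi_i^\star/\nu$ for every $i$.
\end{lemma}
\begin{proof}
For any $z'$ with residual $\phi'$ and any $\lambda'$, expanding the square gives
\begin{equation}\label{eq:gap}
\tfrac12\|z'\|_H^2-q(x,\lambda')=\tfrac12\|Hz'+G^\top\lambda'\|_{H^{-1}}^2+\lambda'^\top\phi' .
\end{equation}
At $(z,\lambda)$, the right side is $\frac12\eta^2\|d\|_{H^{-1}}^2+m\eta$ by \eqref{eq:stat}. This proves the first claim. The second follows from $\frac12\|z-z^\star\|_H^2\le\frac12\|z\|_H^2-V(x)$. At $(z^\star,\lambda)$, the identity gives $\eta\sum_i\phi_i^\star/\phi_i\le\nu\eta/2$, which proves the third.
\end{proof}

The next lemma bounds the derivatives of $z$ through the quadratic form
\[
h_y=y^\top S^\top(M+D^{-1})^{-1}Sy .
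\]
This is the second derivative along $y$ of the optimal value of $\frac12\|z\|_H^2-\eta\sum_i\log\phi_i+\eta d^\top z$, and we refer to it as the curvature. We also put $Z_D=(H+G^\top DG)^{-1}G^\top D$.

\begin{lemma}\label{lem:deriv}
Let $a=\dot\phi/\phi$. Then $\dot z=Z_DSy$, $\ddot z=-2Z_D(a\circ\dot\phi)$, and
\begin{gather}
h_y=\min_\zeta\left\{\|\zeta\|_H^2+\|Sy-G\zeta\|_D^2\right\}=\|\dot z\|_H^2+\eta\|a\|^2=-\dot\lambda^\top Sy,\label{eq:hy}\\
\|\ddot z\|_H\le\sqrt\eta\,\|a\|^2,\qquad\|\ddot\phi/\phi\|\le2\|a\|^2 .\label{eq:second}
\end{gather}
\end{lemma}
\begin{proof}
We have $\dot\phi=Sy-G\dot z$, $\ddot\phi=-G\ddot z$, and $\dot\lambda=-D\dot\phi$. Differentiating \eqref{eq:stat} once and twice gives
\[
H\dot z=-G^\top\dot\lambda=G^\top D\dot\phi,\qquad(H+G^\top DG)\ddot z=-2G^\top D(a\circ\dot\phi).
\]
These are the formulas for $\dot z$ and $\ddot z$. The first also says that $\dot z$ attains the minimum in \eqref{eq:hy}, whose value is $h_y$ by the Woodbury identity. Substituting $Sy=\dot\phi+G\dot z$ gives the last equality in \eqref{eq:hy}.

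With $W=D^{1/2}GH^{-1/2}$, the formula for $\ddot z$ reads
\[
H^{1/2}\ddot z=-2\sqrt\eta\,(I+W^\top W)^{-1}W^\top a^2,\qquad \ddot\phi/\phi=2W(I+W^\top W)^{-1}W^\top a^2 .
\]
By the singular value decomposition, $\|(I+W^\top W)^{-1}W^\top\|\le\frac12$ and $\|W(I+W^\top W)^{-1}W^\top\|\le1$. Since $\|a^2\|\le\|a\|^2$, we obtain \eqref{eq:second}.
\end{proof}

The proof of \eqref{eq:old} rests on a lower bound for the smallest residual. Lemma~\ref{lem:deriv} shows that only the \emph{relative} rates $a$ matter. We bound these by moving the multiplier within its Dikin ellipsoid \cite{nn} and applying weak duality at nearby states.

\begin{theorem}\label{thm:single}
Let $\delta(x)$ be the distance from $x$ to the set where $V$ is infinite or not differentiable.
\begin{enumerate}[(i)]
\item For every $\eta>0$ and every $x\in\Omega$ with $\delta(x)>0$,
\[
\|\nabla^2u^\eta(x)\|\le C\Gamma\max\left\{\sqrt{\frac{\nu\Lambda}{\eta}},\ \frac{\nu}{\delta(x)}\right\}.
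\]
\item If $V$ is not differentiable at $\bar x\in\Omega$, then as $\eta\to0$ there are states within $O(\eta)$ of $\bar x$ at which $\|\nabla^2u^\eta\|=\Omega(1/\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hull}, $Z_D$ is a convex combination of the $Z_\sigma$. Hence $\|2Z_D\|\le C$, $\|\dot z\|_H^2\le\Lambda$, $\|\nabla u^\eta\|\le L$, and $\|\dot\phi\|\le\Gamma$. Lemma~\ref{lem:deriv} then gives $\|\ddot z\|\le C\Gamma\sqrt{h_y/\eta}$.

(i) We may assume $h_y>0$. Put $t=\sqrt{\eta/h_y}$. Since $\dot\lambda=-\lambda\circ a$ and $t\|a\|\le1$, both vectors $\lambda\pm t\dot\lambda$ are nonnegative. For $0<s<\delta(x)$, weak duality gives
\begin{align*}
V(x+sy)+V(x-sy)&\ge q(x+sy,\lambda+t\dot\lambda)+q(x-sy,\lambda-t\dot\lambda)\\
&=2q(x,\lambda)-t^2\dot\lambda^\top M\dot\lambda+2st\,h_y\\
&\ge2V(x)-\nu\eta+2s\sqrt{\eta h_y}.
\end{align*}
The last step uses Lemma~\ref{lem:gap} and $\dot\lambda^\top M\dot\lambda=\|\dot z\|_H^2\le h_y$. On this segment, $V$ is continuously differentiable and, by Lemma~\ref{lem:explicit}, piecewise quadratic with second derivative at most $\Lambda$. The left side is therefore at most $2V(x)+\Lambda s^2$, so
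\[
\sqrt{h_y/\eta}\le\frac{\Lambda s}{2\eta}+\frac{\nu}{2s}.
\]
Let $s$ increase to $\min\{\delta(x),\sqrt{\nu\eta/\Lambda}\}$.

(ii) By convexity, there is a unit vector $y$ with $\iota=V'(\bar x;y)+V'(\bar x;-y)>0$, and the centered second difference of $V$ at $\bar x$ with step $sy$ is at least $\iota s$. The function $f=\frac12\|z\|_H^2$ satisfies $0\le f-V\le\nu\eta/2$, so its second difference is at least $\iota s-\nu\eta$. Take $s=2\nu\eta/\iota$. For small $\eta$ the segment lies in $\Omega$, and at one of its points
\[
\frac{\iota^2}{4\nu\eta}\le\ddot f=\|\dot z\|_H^2+z^\top H\ddot z\le\Lambda+\|Hz\|\,\|\ddot z\|.
\]
Both $\nu$ and $\|Hz\|$ stay bounded as $\eta\to0$, which proves the claim.
\end{proof}

Together with Lemma~\ref{lem:gap}, part (i) gives the optimal tradeoff on compact subsets of any open set where $V$ is differentiable. This covers problems with input constraints only, where $2V$ is a squared distance to a fixed convex set. It also covers problems whose active constraints are always linearly independent \cite{baotic}. The next example shows that the exception in part (ii) arises in simple systems.

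\begin{example}\label{ex:di}
Take the double integrator $p^+=p+v$, $v^+=v+u$ with $T=1$, state cost $\begin{bsmallmatrix}1&1\\1&2\end{bsmallmatrix}$, input cost $1$, and constraints $|p^+|\le10$, $|v^+|\le2$, $|u|\le1$. Then $H=6$ and $K_0x=-(p+3v)/3$. Near $x=(-6,1)$,
\[
u^\star=\min\{K_0x,\,1,\,2-v\},\qquad V=3\big(K_0x-\min\{1,2-v\}\big)_+^2 .
\]
At $(-6,1)$, two residuals equal $-z$ and the others stay bounded away from zero. So \eqref{eq:stat} reads $6z-2\eta/z=O(\eta)$, and $|z|\sim\sqrt{\eta/3}$. On the other hand, $V$ is not differentiable where $v=1$ and $p<-6$, which is where the speed limit takes over from the acceleration limit. On every small neighborhood of $(-6,1)$, barrier MPC thus has error $\epsilon=\Theta(\sqrt\eta)$ and Hessian $\Omega(1/\epsilon^2)$.
\end{example}

\section{Our Approach to Smoothing: Blended Barrier MPC}\label{sec:blend}
Tightening the constraints moves the points at which $V$ is not differentiable. We use several tightenings at once and give each little weight near its own bad points. To detect these points, we attach to a barrier MPC its \emph{smoothness radius}
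\begin{equation}\label{eq:rho}
\rho(x)=\sqrt{\eta/h(x)},\qquad h(x)=\tr\big(S^\top(M+D^{-1})^{-1}S\big)>0 .
\end{equation}
Computing $h$ requires the same linear system as computing $\nabla u^\eta$.

\begin{definition}[Blended Barrier MPC]\label{def:blend}
Fix shifts $\xi^1,\dots,\xi^J\in[0,1]^m$. For $0<\tau\le w_{\min}/2$, set $\eta=\alpha\tau^2/m$. The $j$th \emph{member} $u_j$ is the solution of Problem~\ref{prob:barrier} with $w$ replaced throughout by $w-\tau\xi^j$, and $\rho_j$ is its smoothness radius. The \emph{blend} is
\[
\bar u(x)=\frac{\sum_{j=1}^J\rho_j(x)^2\,u_j(x)}{\sum_{j=1}^J\rho_j(x)^2}.
\]
\end{definition}
The shifts depend on neither $x$ nor $\tau$, and evaluating $\bar u$ requires no knowledge of $C$ or $L$. The results of Section~\ref{sec:single} apply to each member, with the same $C$, $L$, $\Gamma$, and $\Lambda$. From now on,
\[
\epsilon=\big(2+\tfrac12C\sqrt n\big)\tau .
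\]

\subsection{Error Bound for the Blend}
\begin{lemma}\label{lem:error}
Every member has $\nu\le4m$, and $\bar u(0)=0$. The blend is $C^\infty$ on a neighborhood of $\Omega_{2\tau}$. For $x\in\Omega_{2\tau}$,
\[
G\bar u(x)<w+Px,\qquad\max_j\|u_j(x)-u^\star(x)\|\le\epsilon,\qquad\|\bar u(x)-u^\star(x)\|\le\epsilon .
\]
\end{lemma}
\begin{proof}
The entries of $w-\tau\xi^j$ are at least $\tau$. So each member vanishes at the origin and has $\|d\|\le m/\tau$, whence $\nu\le3m+1\le4m$. The tightened problems are strictly feasible on a neighborhood of $\Omega_{2\tau}$, which gives smoothness. By Lemma~\ref{lem:gap}, $u_j$ is within $\sqrt{4m\eta/\alpha}=2\tau$ of the exact solution of its tightened problem. By Lemma~\ref{lem:explicit}, that solution is within $\frac12C\sqrt n\,\tau$ of $u^\star$. The error bound and strict feasibility both pass to convex combinations.
\end{proof}

\subsection{Derivative Bounds for the Blend}
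The weight $\rho^2$ serves two purposes. It cancels the growth of the member's Hessian, and its own second derivative is bounded by an absolute constant.

\begin{lemma}\label{lem:radius}
For any barrier MPC, with $\beta=\sqrt{\eta/\alpha}$,
\[
\|\dot z\|\le\frac\beta\rho,\qquad\|\ddot z\|\le\frac\beta{\rho^2},\qquad\left|\frac{d}{dt}\rho^2\right|\le2\rho,\qquad\left|\frac{d^2}{dt^2}\rho^2\right|\le14 .
\]
\end{lemma}
\begin{proof}
Since $h_y\le h=\eta/\rho^2$, equation \eqref{eq:hy} gives $\|\dot z\|_H\le\sqrt\eta/\rho$ and $\|a\|\le1/\rho$. With \eqref{eq:second}, this proves the first two bounds. The diagonal entries $E_i=\phi_i^2/\eta$ of $D^{-1}$ satisfy
\[
|\dot E_i|=2|a_i|E_i\le\frac{2E_i}{\rho},\qquad|\ddot E_i|=2\,|a_i^2+\ddot\phi_i/\phi_i|\,E_i\le\frac{6E_i}{\rho^2}.
\]
The last two bounds now follow from Lemma~\ref{lem:trace} with $\theta=1/\rho$.
\end{proof}

\begin{lemma}\label{lem:blend}
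Let $\bar\rho^2=\frac1J\sum_j\rho_j^2$. On $\Omega_{2\tau}$,
\[
\|\nabla\bar u-K_0\|\le\frac{5\epsilon}{\bar\rho},\qquad\|\nabla^2\bar u\|\le\frac{49\epsilon}{\bar\rho^2}.
\]
\end{lemma}
\begin{proof}
Write $\omega_j=\rho_j^2$, $z_j=u_j-K_0x$, and $\bar z=\bar u-K_0x$. We have $\|z_j-\bar z\|\le2\epsilon$ by Lemma~\ref{lem:error}, and $\sum_j\rho_j\le J\bar\rho$ by the Cauchy--Schwarz inequality. Differentiating the identity $\sum_j\omega_j(z_j-\bar z)=0$ gives
\[
J\bar\rho^2\,\dot{\bar z}=\sum_j\dot\omega_j(z_j-\bar z)+\sum_j\omega_j\dot z_j .
\]
By Lemma~\ref{lem:radius}, the right side has norm at most $(4\epsilon+\beta)\sum_j\rho_j$. Hence $\|\dot{\bar z}\|\le(4\epsilon+\beta)/\bar\rho$. Differentiating the identity twice gives
\[
J\bar\rho^2\,\ddot{\bar z}=\sum_j\ddot\omega_j(z_j-\bar z)+2\sum_j\dot\omega_j\dot z_j-2\Big(\sum_j\dot\omega_j\Big)\dot{\bar z}+\sum_j\omega_j\ddot z_j .
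\]
The four terms have norms at most $28\epsilon J$, $4\beta J$, $4(4\epsilon+\beta)J$, and $\beta J$, respectively. Thus $\|\ddot{\bar z}\|\le(44\epsilon+9\beta)/\bar\rho^2$. Finally, $\beta=\tau/\sqrt m\le\epsilon/2$.
\end{proof}

Note that $\eta/\bar\rho^2$ is the harmonic mean of the members' curvatures $h$. It remains to show that $\bar\rho$ is at least of order $\tau$ at every state.

\subsection{Lower Bounds on the Smoothness Radius}
\begin{definition}
A feasible right-hand side $b$ \emph{has margin} $\mu>0$ if $\{i:\phi_i^\star(b)<\mu\}\in\calB$. Member $j$ has margin $\mu$ at $x$ if $w+Sx-\tau\xi^j$ does.
\end{definition}

\begin{lemma}\label{lem:margin}
If member $j$ has margin $c\tau$ at $x\in\Omega_{2\tau}$, then
\[
\frac{\tau^2}{\rho_j(x)^2}\le d_x\left(\frac{m\Lambda}{\alpha}+\frac{4m^2\Gamma^2}{c^2}\right).
\]
\end{lemma}
\begin{proof}
All residuals here refer to the $j$th tightened problem. Let $\sigma=\{i:\phi_i^\star<c\tau\}\in\calB$, and take $\zeta=Z_\sigma Sy$ in \eqref{eq:hy}. Then $\|\zeta\|_H^2\le\Lambda$. The vector $Sy-G\zeta=(P-GK_\sigma)y$ vanishes on $\sigma$ and has norm at most $\Gamma$. For $i\notin\sigma$, Lemma~\ref{lem:gap} and $\nu\le4m$ give $\phi_i\ge c\tau/(2m)$. Therefore
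\[
\frac{h_y}{\eta}\le\frac\Lambda\eta+\frac{4m^2\Gamma^2}{c^2\tau^2}.
\]
Sum over an orthonormal basis of vectors $y$ and substitute $\eta=\alpha\tau^2/m$.
\end{proof}

We give two ways to obtain margins. The first is a dimension count: a member loses its margin only near finitely many hyperplanes, and $d_x+1$ generically placed hyperplanes have no common point.

\begin{lemma}\label{lem:generic}
Let $J\ge d_x+1$. For Lebesgue-almost every choice of shifts there are $c,\tau_0>0$ such that, for all $\tau\le\tau_0$ and $x\in\Omega_{2\tau}$, some member has margin $c\tau$ at $x$.
\end{lemma}
\begin{proof}
We may assume $J=d_x+1$. For each dependent set of rows, fix a vector $k$ supported on it with $k^\top G=0$ and $\|k\|_1=1$. If a feasible $b$ does not have margin $\mu$, then one of these finitely many vectors satisfies $|k^\top b|=|k^\top\phi^\star(b)|<\mu$.

For each tuple $\mathbf k=(k_1,\dots,k_J)$ of such vectors, the $S^\top k_j\in\R^{d_x}$ are linearly dependent. Fix coefficients $s_j$ with $\sum_js_jS^\top k_j=0$ and $\sum_j|s_j|=1$, and put
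\[
A_{\mathbf k}=\sum_js_jk_j^\top w,\qquad B_{\mathbf k}=\sum_js_jk_j^\top\xi^j .
\]
Each $B_{\mathbf k}$ is a nonzero linear form in the shifts, with $|B_{\mathbf k}|\le1$. So $c=\min_{\mathbf k}|B_{\mathbf k}|$ lies in $(0,1]$ for almost every choice. Choose $\tau_0\le w_{\min}/2$ with $2\tau_0\le|A_{\mathbf k}|$ whenever $A_{\mathbf k}\ne0$. Then $|A_{\mathbf k}-\tau B_{\mathbf k}|\ge c\tau$ for all $\mathbf k$ and all $\tau\le\tau_0$.

If no member had margin $c\tau$ at $x$, some tuple would satisfy $|k_j^\top(w+Sx-\tau\xi^j)|<c\tau$ for all $j$. Combining these with the coefficients $s_j$ eliminates $x$ and gives $|A_{\mathbf k}-\tau B_{\mathbf k}|<c\tau$, a contradiction.
\end{proof}

The constant $c$ above may be very small. Using more shifts gives $c=1/(4m)$ for every problem.

\begin{lemma}\label{lem:random}
There is an absolute constant $c_0$ with the following property. Let $p\in(0,1)$ and
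\begin{equation}\label{eq:J}
J\ge c_0\big(d_xn\log(2md_x)+\log(1/p)\big),
\end{equation}
and draw the shifts independently and uniformly from $[0,1]^m$. With probability at least $1-p$, for all $\tau\le w_{\min}/2$ and all $x\in\Omega_{2\tau}$, at least half of the members have margin $\tau/(4m)$ at $x$.
\end{lemma}
\begin{proof}
First fix $\tau$ and $x\in\Omega_{2\tau}$. Let $\mu=\tau/(4m)$ and $b=w+Sx-\tau\xi$, with $\xi$ uniform. This $b$ is always feasible. Let $z^{(i)}$ solve \eqref{eq:z} with constraint $i$ removed. Since $z^{(i)}$ does not depend on $\xi_i$, the event
\[
0\le b_i-g_i^\top z^{(i)}<\mu
\]
has probability at most $\mu/\tau=1/(4m)$. With probability at least $3/4$, none of these $m$ events occurs. In that case, take $\sigma$ as in Lemma~\ref{lem:explicit}. A constraint $i\notin\sigma$ has zero multiplier, so $z^{(i)}=z^\star(b)$. As $\phi_i^\star(b)\ge0$, it follows that $\phi_i^\star(b)\ge\mu$. Thus all residuals below $\mu$ lie in $\sigma$, and $b$ has margin $\mu$.

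We now make this uniform. Let $\mathcal A$ be the class of sets
\[
\{\xi\in[0,1]^m:\ w+Sx-\tau\xi\text{ has margin }\tau/(4m)\},
\]
indexed by the admissible pairs $(x,\tau)$. Each has measure at least $3/4$. By Lemma~\ref{lem:explicit}, membership of a given $\xi$ is determined by which of the following inequalities hold, as $\sigma$ ranges over $\calB$:
\[
(-M_\sigma^{-1}b)_i\ge0\quad(i\in\sigma),\qquad(b-GZ_\sigma b)_i\ge0,\quad(b-GZ_\sigma b)_i\ge\frac{\tau}{4m}\quad(i\notin\sigma).
\]
There are at most $2m|\calB|\le2m(m+1)^n$ of them, and each is affine in $(x,\tau)\in\R^{d_x+1}$. By Fact~\ref{fact:cells}, the class $\mathcal A$ cuts out at most $(2J(m+1)^{n+1})^{d_x+1}$ subsets of any $J$ points. The failure event is semialgebraic, hence measurable. By Fact~\ref{fact:vc} with $t=1/4$, its probability is at most
\[
8\big(2J(m+1)^{n+1}\big)^{d_x+1}e^{-J/512}.
\]
Under \eqref{eq:J} with $c_0$ large enough, this is at most $p$.
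\end{proof}

\subsection{Main Result: Optimal Smoothness of the Blend}
\begin{theorem}\label{thm:main}
Consider any MPC as in Section~\ref{sec:setup} and the blend of Definition~\ref{def:blend}, with $\epsilon=(2+\frac12C\sqrt n)\tau$. In each of the two cases below there are $\Xi,\tau_0>0$ such that, for all $\tau\le\tau_0$ and all $x\in\Omega_{2\tau}$, the input sequence $\bar u(x)$ is strictly feasible and
\[
\|\bar u(x)-u^\star(x)\|\le\epsilon,\qquad\|\nabla\bar u(x)-K_0\|\le5\sqrt\Xi,\qquad\|\nabla^2\bar u(x)\|\le\frac{49\,\Xi}{\epsilon}.
\]
\begin{enumerate}[(i)]
\item If $J\ge d_x+1$, this holds for almost every choice of shifts. Here $\Xi$ and $\tau_0$ depend only on the problem data and the shifts.
\item If $J$ satisfies \eqref{eq:J} and the shifts are independent and uniform, this holds with probability at least $1-p$, with $\tau_0=w_{\min}/2$ and
\[
\Xi=2d_x\big(2+\tfrac12C\sqrt n\big)^2\left(\frac{m\Lambda}{\alpha}+64m^4\Gamma^2\right).
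\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:error} gives feasibility and the error bound. By Lemma~\ref{lem:blend}, it suffices to show that $\epsilon^2/\bar\rho^2\le\Xi$.

In case (i), Lemma~\ref{lem:generic} provides at each state a member $j$ with margin $c\tau$. Since $\bar\rho^2\ge\rho_j^2/J$, Lemma~\ref{lem:margin} bounds $\tau^2/\bar\rho^2$ by a constant independent of $x$ and $\tau$.

In case (ii), Lemma~\ref{lem:random} shows that half of the members satisfy Lemma~\ref{lem:margin} with $c=1/(4m)$. Hence $\tau^2/\bar\rho^2\le2d_x(m\Lambda/\alpha+64m^4\Gamma^2)$.

In both cases, multiply by $\epsilon^2/\tau^2$.
\end{proof}

The theorem covers all of $\Omega_r$ once $\tau\le\min\{\tau_0,r/2\}$. It replaces the order $1/\epsilon^2$ of \cite[Theorem 4.8]{source} by $1/\epsilon$, which is optimal by Lemma~\ref{lem:benchmark}. Its constant also involves neither the distance $\mathsf d$ nor the ratio of the outer and inner radii of the polytope, both of which enter the earlier bound.

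\subsection{The Number of Members Is Optimal}
For generic shifts, the count $d_x+1$ cannot be reduced by a better choice of weights.

\begin{theorem}\label{thm:count}
For every $d_x\ge1$ there are an MPC and a state $\bar x\in\Omega$ such that the following holds for $J\le d_x$ and almost every choice of shifts. Let $v_\tau$ be $C^2$ maps on a fixed neighborhood $U$ of $\bar x$, with $v_\tau(x)$ in the convex hull of the members $u_1(x),\dots,u_J(x)$ for all $x\in U$. Then $\tau\sup_U\|\nabla^2v_\tau\|\to\infty$ as $\tau\to0$.
\end{theorem}
\begin{proof}
Take $T=1$ and $d_x$ independent copies of the following block. It has a scalar state $x$, two inputs $(s,t)$, dynamics $x^+=x+s$, cost $(x^+)^2+s^2+t^2$, and constraints
\[
s+2t\le1,\qquad s+t\le2,\qquad -x^+\le\tfrac{15}4,\qquad x^+\le\tfrac{15}4,\qquad|s|,|t|\le10 .
\]
Let every coordinate of $\bar x$ be $-27/4$. The input $(4,-4)$ is strictly feasible there. At the input $(3,-1)$, exactly the first three constraints are active, and minus half the cost gradient is
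\begin{equation}\label{eq:two}
(\tfrac34,1)=\tfrac14(1,2)+\tfrac12(1,1)=(1,1)+\tfrac14(-1,0).
\end{equation}
So $(3,-1)$ is optimal. Both representations keep positive coefficients under small changes of the state and right-hand side. Along the line where the second constraint is active, the first and third are lower bounds on $s$. The perturbed solution therefore lies on that line, at the larger of the two bounds.

Put $x=\bar x+\tau X$, with $X$ in a bounded set. For small $\tau$, block $i$ of the exact solution to the $j$th tightened problem satisfies
\begin{equation}\label{eq:limit}
\frac{s-3}{\tau}=\max\{a_{ji},\,b_{ji}-X_i\},\qquad\frac{s+t-2}{\tau}=c_{ji}.
\end{equation}
Here $a_{ji}=\sqrt5\,\xi_1-2\sqrt2\,\xi_2$, $b_{ji}=\xi_3$, and $c_{ji}=-\sqrt2\,\xi_2$, where $\xi_1,\xi_2,\xi_3$ are the entries of $\xi^j$ for the first three normalized constraints of block $i$.

The member $u_j$ differs from this exact solution by $O(\tau^2)$. Indeed, for an optimal multiplier $\lambda^\star$, identity \eqref{eq:gap} and Lemma~\ref{lem:gap} give $\lambda^{\star\top}\phi\le\nu\eta/2=O(\tau^2)$. By \eqref{eq:two}, we may take $\lambda^\star$ bounded away from zero on two independent active rows in each block. The two corresponding residuals of $u_j$ are then $O(\tau^2)$, and they determine the block's inputs. Consequently $(u_j(\bar x+\tau X)-u^\star(\bar x))/\tau$ converges locally uniformly to the map $Y_j(X)$ described by \eqref{eq:limit}.

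Suppose that $\tau\sup_U\|\nabla^2v_\tau\|$ is bounded along a sequence $\tau\to0$. The maps $(v_\tau(\bar x+\tau X)-u^\star(\bar x))/\tau$ are then locally bounded and have bounded Hessians. By the Arzel\`a--Ascoli theorem, a subsequence converges to a $C^1$ map $Y$ on $\R^{d_x}$, and $Y(X)=\sum_jp_j(X)Y_j(X)$ with convex weights $p_j(X)$.

For almost every choice of shifts, the $J\le d_x$ vectors $(c_{ji})_i\in\R^{d_x}$ are linearly independent. The second equation in \eqref{eq:limit} then makes each $p_j$ a linear function of $Y$, so $p_j$ is $C^1$. By the first equation, the function $\sum_jp_j(X)\max\{a_{ji},b_{ji}-X_i\}$ is $C^1$ for each $i$. The jump of its derivative in $X_i$ is the sum of the $p_j(X)$ over those $j$ with $X_i=b_{ji}-a_{ji}$, so all these weights vanish. At a point with $X_j=b_{jj}-a_{jj}$ for every $j\le J$, every weight vanishes. This contradicts $\sum_jp_j=1$.
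\end{proof}

\subsection{Learning Guarantees for the Blend}
Fix shifts for which the conclusion of Theorem~\ref{thm:main} holds. Let $\bar\pi$ and $\pi^\star$ be the first inputs of $\bar u$ and $u^\star$. Denote by $\bar x_t$ and $x_t^\star$ their closed-loop trajectories from a common initial state in a nonempty compact set $\mathcal X_0$.

\begin{assumption}\label{as:stable}
For some $r>0$, every trajectory $x_t^\star$ from $\mathcal X_0$ stays in $\Omega_{2r}$ and tends to the origin. The closed-loop matrix $A_0$ of the unconstrained MPC law has spectral radius less than one.
\end{assumption}

This assumption concerns only the explicit MPC. It gives the blend the local incremental stability used in \cite{tasil}, with constants independent of $\tau$.

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{as:stable}, there are $\kappa,\gamma>0$ such that the following holds for all small $\tau$ and all $x_0\in\mathcal X_0$. If $\|\Delta_t\|\le\kappa$ for all $t$, the trajectory $x_{t+1}=Ax_t+B(\bar\pi(x_t)+\Delta_t)$ stays in $\Omega_r$, and
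\[
\|x_t-\bar x_t\|\le\gamma\max_{k<t}\|\Delta_k\|,\qquad\|\bar x_t-x_t^\star\|\le\gamma\epsilon .
\]
Moreover, $\bar x_t\to0$ exponentially.
\end{lemma}
\begin{proof}
Choose a norm $|\cdot|$ in which $A_0$ is a contraction. In this norm, the closed-loop maps $f^\star$ and $\bar f$ have a common Lipschitz constant $\ell\ge1$ on $\Omega_r$, independent of $\tau$, by Lemma~\ref{lem:explicit} and Theorem~\ref{thm:main}. The set $\Omega_r$ contains a neighborhood of fixed width around $\Omega_{2r}$, and $0\in\Omega_{2r}$. Choose a ball $U=\{|x|\le2s\}\subseteq\Omega_r$ on which $w+Sx\ge w/2$.

On $U$ we have $f^\star(x)=A_0x$. For small $\tau$, all residuals of all members on $U$ are at least $w_{\min}/2-\tau-\epsilon\ge w_{\min}/4$. Since $h\le\tr(S^\top DS)$, the radii $\rho_j$ are bounded below on $U$, independently of $\tau$. Lemma~\ref{lem:blend} gives $\|\nabla\bar u-K_0\|=O(\epsilon)$ there. So both maps contract on $U$ by a factor $\theta<1$ independent of $\tau$, and both fix the origin.

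The ball $\{|x|<s\}$ is invariant under $f^\star$. By continuity and compactness, there is therefore $t_0$ such that $|x_t^\star|<s$ for all $t\ge t_0$ and $x_0\in\mathcal X_0$. Put $\ell_t=\ell$ for $t<t_0$ and $\ell_t=\theta$ afterwards. Any sequence with $e_0=0$ and $e_{t+1}\le\ell_te_t+e$ satisfies
\begin{equation}\label{eq:rec}
e_t\le\big(t_0\ell^{t_0}+(1-\theta)^{-1}\big)e .
\end{equation}
The sequence $x_t$ follows $f^\star$ with a disturbance of size $O(\epsilon+\max_k\|\Delta_k\|)$. If $\tau$ and $\kappa$ are small, induction on $t$ using \eqref{eq:rec} shows that $|x_t-x_t^\star|$ has the same order, that $x_t\in\Omega_r$, and that $x_t\in U$ for $t\ge t_0$. Taking $\Delta=0$ gives the claims about $\bar x_t$. Finally, $x_t$ and $\bar x_t$ both follow $\bar f$, up to the disturbance $B\Delta_t$. Applying \eqref{eq:rec} to $|x_t-\bar x_t|$ gives the remaining bound.
\end{proof}

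As in \cite[Assumptions 3.1 and 3.5]{source}, we treat the learner as a black box that matches the expert's values and Jacobians and is as smooth as the expert.

\begin{corollary}\label{cor:learn}
Let Assumption~\ref{as:stable} hold, let $\tau$ be small, and put $L_1=49\,\Xi/\epsilon$. Let $\widehat\pi$ be learned from $N$ demonstrations of $\bar\pi$ and have an $L_1$-Lipschitz Jacobian on $\Omega_r$. Suppose that, with probability at least $1-p'$ over a random $x_0\in\mathcal X_0$,
\[
\sup_t\|(\widehat\pi-\bar\pi)(\bar x_t)\|\le\epsilon_0/N,\qquad\sup_t\|\nabla(\widehat\pi-\bar\pi)(\bar x_t)\|\le\epsilon_1/N .
\]
If $N\ge\max\{8\gamma^2L_1\epsilon_0,\ 2\epsilon_0/\kappa,\ 4\gamma\epsilon_1\}$, a threshold of order $\epsilon_0/\epsilon+\epsilon_1$, then with probability at least $1-p'$ the trajectory $\widehat x_t$ of $\widehat\pi$ satisfies
\[
\sup_t\|\widehat x_t-x_t^\star\|\le\gamma\epsilon+2\gamma\epsilon_0/N=O(\epsilon).
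\]
\end{corollary}
\begin{proof}
We use the argument of \cite{tasil}. Put $e=\epsilon_0/N$ and $\Delta_t=(\widehat\pi-\bar\pi)(\widehat x_t)$. Suppose $\|\Delta_k\|\le2e$ for $k<t$. Lemma~\ref{lem:stable} gives $\widehat x_t\in\Omega_r$ and $\|\widehat x_t-\bar x_t\|\le2\gamma e$. A Taylor expansion at $\bar x_t$ then yields
\[
\|\Delta_t\|\le e+\frac{\epsilon_1}{N}\,2\gamma e+L_1(2\gamma e)^2\le2e .
\]
By induction, $\|\widehat x_t-\bar x_t\|\le2\gamma e$ for all $t$. Add the bound on $\|\bar x_t-x_t^\star\|$.
\end{proof}

For a single barrier with error $\epsilon$, the same argument with \eqref{eq:old} gives a threshold of order $\epsilon_0/\epsilon^2+\epsilon_1$. In both cases $\epsilon_0$ and $\epsilon_1$ describe the learner and may depend on its policy class; we do not bound them here.

\section{Discussion}
A single log-barrier smooths at two scales. It rounds off most changes of the active set over a distance of order $\sqrt\eta$, which matches its error. Where the optimal cost has a kink, the transition takes place over a distance of order $\eta$. Blending removes the second scale by passing control to a member whose kink lies elsewhere. This gives the optimal tradeoff in all directions from a number of barrier solves that does not depend on the accuracy.

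Our optimality claims concern the order in $\epsilon$ and the number of generic members. We do not claim that the polynomial factors in Theorem~\ref{thm:main}(ii) are sharp, and $C$ and $L$, as in \cite{source}, are maxima over all independent sets of constraints and can be large. It would be useful to find deterministic shifts with polynomial margins, and to extend the construction to nonlinear constraints.

\begin{thebibliography}{99}
\bibitem{charnes} A. Charnes. Optimality and degeneracy in linear programming. \emph{Econometrica}, 1952.
\bibitem{shepard} D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. \emph{ACM National Conference}, 1968.
\bibitem{mvv} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{nn} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
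\bibitem{dgl} L. Devroye, L. Gy\"orfi, and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{chan} T. M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete \& Computational Geometry}, 1998.
\bibitem{zhao} G. Zhao. A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. \emph{Mathematical Programming}, 2001.
\bibitem{bemporad} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 2002.
\bibitem{wills} A. G. Wills and W. P. Heath. Barrier function based model predictive control. \emph{Automatica}, 2004.
\bibitem{duchi} J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 2012.
\bibitem{baotic} M. Baoti\'c. Gradient of the value function in parametric convex optimization problems. arXiv:1607.00366, 2016.
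\bibitem{ks} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.
\bibitem{tasil} D. Pfrommer, T. Zhang, S. Tu, and N. Matni. TaSIL: Taylor series imitation learning. \emph{NeurIPS}, 2022.
\bibitem{cdc} D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie. On the sample complexity of imitation learning for smoothed model predictive control. \emph{IEEE CDC}, 2024. arXiv:2306.01914.
\bibitem{source} D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.
\bibitem{tracy} K. Tracy and Z. Manchester. On the differentiability of the primal-dual interior-point method. arXiv:2406.11749, 2024.
\bibitem{jiang} X. Jiang, J. Li, M. Hong, and S. Zhang. A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms. arXiv:2410.10670, 2024.
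\bibitem{frey} J. Frey, K. Baumg\"artner, G. Frison, D. Reinhardt, J. Hoffmann, L. Fichtner, S. Gros, and M. Diehl. Differentiable nonlinear model predictive control. arXiv:2505.01353, 2025.
\bibitem{hong} T. Hong and P. Grigas. A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476, 2026.
\end{thebibliography}

\appendix
\section{Auxiliary Results from Matrix Analysis}
The first lemma is the identity behind \cite[Lemma 4.6]{source}. We include a short proof.

\begin{lemma}[\cite{source}]\label{lem:hull}
For every positive diagonal $D$, the matrix $Z_D$ is a convex combination of the $Z_\sigma$, $\sigma\in\calB$.
\end{lemma}
\begin{proof}
Let $E=D^{-1}$, so that $Z_D=H^{-1}G^\top(M+E)^{-1}$. For every $m\times m$ matrix $X$, multilinearity of the determinant gives
\[
\det(X+E)=\sum_\sigma\det(X_{\sigma\sigma})\prod_{i\notin\sigma}E_i .
\]
Take $X=(G+bv^\top)H^{-1}G^\top$ for arbitrary vectors $b$ and $v$. Its principal minors vanish for $\sigma\notin\calB$. Applying the matrix determinant lemma on both sides yields
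\[
\det(M+E)\,(1+v^\top Z_Db)=\sum_{\sigma\in\calB}p_\sigma(1+v^\top Z_\sigma b),\qquad p_\sigma=\det(M_{\sigma\sigma})\prod_{i\notin\sigma}E_i>0 .
\]
Setting $b=0$ shows that $\sum_\sigma p_\sigma=\det(M+E)$. The claim follows because $b$ and $v$ are arbitrary.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $E(t)$ be a positive diagonal $C^2$ matrix function, and let $h=\tr(S^\top(M+E)^{-1}S)$. At any $t$ where $|\dot E_i|\le2\theta E_i$ and $|\ddot E_i|\le6\theta^2E_i$ for all $i$,
\[
\left|\frac{d}{dt}\frac1h\right|\le\frac{2\theta}{h},\qquad\left|\frac{d^2}{dt^2}\frac1h\right|\le\frac{14\theta^2}{h}.
\]
\end{lemma}
\begin{proof}
Put $Y=(M+E)^{-1}$, $X_1=Y^{1/2}\dot EY^{1/2}$, and $X_2=Y^{1/2}\ddot EY^{1/2}$. Since $M\succeq0$, we have $Y^{1/2}EY^{1/2}\preceq I$. Hence $\|X_1\|\le2\theta$ and $\|X_2\|\le6\theta^2$. Differentiating the inverse gives
\[
\dot Y=-Y^{1/2}X_1Y^{1/2},\qquad\ddot Y=Y^{1/2}(2X_1^2-X_2)Y^{1/2}.
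\]
Thus $|\dot h|\le2\theta h$, which is the first claim, and $-6\theta^2h\le\ddot h\le14\theta^2h$. The second derivative of $1/h$ is $h^{-1}(2\dot h^2/h^2-\ddot h/h)$. As $0\le2\dot h^2/h^2\le8\theta^2$, the bracket lies in $[-14\theta^2,14\theta^2]$.
\end{proof}

\section{Auxiliary Results on Uniform Convergence}
\begin{fact}\label{fact:cells}
Given $k$ affine functions $f_i$ on $\R^e$, the vector of truth values of the inequalities $f_i\ge0$ takes at most $\sum_{j\le e}\binom kj\le(k+1)^e$ values.
\end{fact}
This is the classical bound on the number of regions of a hyperplane arrangement. To reduce to that bound, choose one point for each truth vector and add a small positive constant to every $f_i$, so that all signs at these points become strict.

\begin{fact}[{Vapnik--Chervonenkis inequality, \cite[Theorem 12.5]{dgl}}]\label{fact:vc}
Let $\mathcal A$ be a class of measurable sets that cuts out at most $s$ subsets of any $J$ points. Let $\mathbb P_J$ be the empirical measure of $J$ independent samples from $\mathbb P$. For $t>0$, provided the event is measurable,
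\[
\Pr\Big[\sup_{E\in\mathcal A}|\mathbb P_J(E)-\mathbb P(E)|>t\Big]\le8s\,e^{-Jt^2/32}.
\]
\end{fact}

\end{document}
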